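# The exponent in the global Karush-John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Karush-John conditions of Schichl and Neumaier certify a global minimizer of a polynomial program by an identity containing a power of the objective function. We ask how large the exponent must be for well-behaved single-objective problems. Suppose that all global minimizers satisfy the second order sufficient condition and have critical cones of dimension at most three. Then the exponent $\max(1,\lceil\kappa/4\rceil)$ suffices, whatever the degree of the data. Here $\kappa$ is the least number of linear inequalities needed to enclose each critical cone, within its span, in a cone on which the Hessian of the Lagrangian is still positive. If the constraints are linear, an exponent of at least $(\kappa-1)/12$ is also necessary.

For quadratic programs in three variables with $m\ge3$ linear inequalities, the worst case exponent is exactly $\lceil m/4\rceil$. It is attained by problems with a unique minimizer at which the Mangasarian-Fromovitz and second order sufficient conditions hold. Thus the conjecture that exponent 1 suffices under the Kuhn-Tucker conditions remains false if 1 is replaced by any function of the dimension and the degree.

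**Keywords:** certificate of global optimality, critical cone, degree bounds, Karush-John conditions, nested polygons, Positivstellensatz, quadratic programming

**2020 MSC Classification:** 90C23, 90C46, 14P10

## 1 Introduction

We consider the polynomial program

$$\min f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad F(x)=0, \tag{1}$$

with $x\in\mathbb R^n$, a single objective, and $m$ inequalities. We assume throughout that the minimum $\hat f$ is attained, and put $G=\hat f-f$. Schichl & Neumaier [17, Theorem 2.4] showed that global optimality can always be certified by an identity

$$G^\alpha+t=0,\qquad t\in T,\quad \alpha\ge1. \tag{2}$$

Here $T$ consists of all polynomials built by addition and multiplication from squares, the $C_i$, $G$, and the multiples of the $F_j$. We call the least possible $\alpha$ the **exponent** of (1) and denote it by $\hat\alpha$.

A certificate with $\alpha=1$ yields Kuhn-Tucker multipliers, and it is conjectured in [17, Section 5] that conversely the Kuhn-Tucker conditions imply $\hat\alpha=1$. In this generality the conjecture fails for a simple reason. Without constraints, $\hat\alpha=1$ means that $(1+\sigma)(f-\hat f)$ is a sum of squares for some sum of squares $\sigma$. For the Motzkin form, the terms of lowest degree rule this out; the origin is a bad point in the sense of Delzell [6].

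However, the Hessian vanishes in this example, and the large exponents in [17, Example 2.9] come from a degenerate constraint of high degree. One might therefore expect the exponent to measure degeneracy. We ask how large it can be when the local theory presents no difficulty, and what it measures then.

We answer this for minimizers that satisfy the second order sufficient condition and have critical cones of dimension at most three. For linear constraints, the exponent counts, up to a constant factor, the inequalities in the simplest relaxation of the critical cone that preserves the second order condition. In the essential case, this is the least number of sides of a polygon nested between a given polygon and a circle. For quadratic programs in three variables we find the worst case exactly, without any second order assumption.

The closest positive results are those of Marshall [13] and Nie [14]. They give finite convergence of sum of squares relaxations under an archimedean assumption together with linear independence, strict complementarity and second order sufficiency; Huang [9] recently bounded the order. In that setting the critical cones are subspaces and $\kappa=0$. For concave minimization over polytopes, Tawarmalani [19] obtains finite hierarchies from rational barycentric coordinates.

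The general degree bound of Lombardi et al. [12] for the Positivstellensatz is, for fixed dimension and degree, doubly exponential in a power of $m$. The lower bounds known to us for certificates with arbitrary denominators let either the dimension grow (Grigoriev & Vorobjov [8], Blekherman et al. [2]) or the degree (Blekherman et al. [4]). Ours hold in dimension three and degree two, and the bound for the worst case exponent is sharp.

Section 2 shows how certificates at the individual minimizers combine to a global one. Section 3 constructs certificates for quadratic forms from an identity for inscribed polygons. Section 4 deduces the upper bounds (Theorems 4.2 and 4.3), and Section 5 proves the lower bounds (Theorems 5.3 and 5.4).

**Notation.** Inequalities between vectors are componentwise, and $|x|$ is the Euclidean norm. A form is a homogeneous polynomial. A **polynomial cone** is a set of polynomials that contains all squares and is closed under sums and products. We write $\mathcal C\langle P\rangle$ and $I\langle P\rangle$ for the polynomial cone and the ideal generated by the entries of $P$. Thus $T=\mathcal C\langle C,G\rangle+I\langle F\rangle$. The set of global minimizers is $S=\{x\mid C(x)\ge0,\ G(x)\ge0,\ F(x)=0\}$. Constraints are called linear if they are given by affine functions.

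## 2 Local and global certificates

We use the Positivstellensatz of Krivine and Stengle in the following form; see Bochnak et al. [5, Theorem 4.4.2].

**2.1 Theorem. (Positivstellensatz)** *Let $P,Q$ be vectors of polynomials and $u$ a polynomial. The system $P\ge0$, $Q=0$, $u\ne0$ has no real solution iff $-u^{2N}\in\mathcal C\langle P\rangle+I\langle Q\rangle$ for some integer $N\ge0$.*

The **support** of a polynomial cone $T'$ is $T'\cap-T'$. It is an ideal, since every polynomial is a difference of two squares. If a sum of elements of $T'$ vanishes, each summand lies in the support. We write $J$ for the support of $T$. Since $G\in T$, (2) is solvable iff $G^\alpha\in J$.

For $\hat x\in S$, the set

$$T_{\hat x}:=\{g\mid sg\in T\text{ for some }s\in T\text{ with }s(\hat x)>0\}$$

is a polynomial cone containing $T$. The next lemma is an elementary relative of the local-global principle of Scheiderer [16].

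**2.2 Lemma.** *(i) Let $g$ and $u$ be polynomials with $g(\hat x)>0$ and $u(\hat x)\neq0$. If $g\ge0$ at all points of $S$ where $u\ne0$, then $g\in T_{\hat x}$.*

*(ii) If $\alpha\ge1$ and $-G^\alpha\in T_{\hat x}$ for all $\hat x\in S$, then $\hat\alpha\le\alpha$.*

*Proof.* (i) No point of $S$ satisfies $-g\ge0$ and $ug\ne0$. By Theorem 2.1, $gt_1=(ug)^{2N}+t_0$ with $t_0,t_1\in T$. Evaluation at $\hat x$ gives $t_1(\hat x)>0$.

(ii) For each $\hat x\in S$ there is $s_{\hat x}\in T$ with $s_{\hat x}(\hat x)>0$ and $s_{\hat x}G^\alpha\in J$. Finitely many of the $s_{\hat x}$ generate the same ideal as all of them. Their sum $s$ is therefore positive on $S$, and $sG^\alpha\in J$. By Theorem 2.1, $-1=t+hs$ for some $t\in T$ and some polynomial $h$. Hence $-G^\alpha=tG^\alpha+hsG^\alpha\in T$. □

## 3 Certificates for quadratic forms in three variables

We write

$$q_0(x):=x_0^2-x_1^2-x_2^2,\qquad \omega(\theta):=(1,\cos\theta,\sin\theta).$$

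The points $\omega(\theta)$ make up **the circle**, which bounds the unit disk in the plane $x_0=1$. A form of degree $D$ restricts on the circle to a trigonometric polynomial of degree at most $D$. The restriction has at most $2D$ zeros unless it vanishes identically, which happens iff the irreducible form $q_0$ divides the form.

The divisibility in the next lemma is the classical fact behind Pascal's theorem. What matters here is the positivity of the coefficients, which resembles that of the adjoint polynomial of Wachspress [20].

**3.1 Lemma.** *Let $r\ge2$. Let $\ell_1,\dots,\ell_{2r}$ be linear forms defining, in cyclic order, the sides of a convex $2r$-gon inscribed in the circle, and positive inside it. Put*

$$A=\prod_{i=1}^r\ell_{2i-1},\qquad B=\prod_{i=1}^r\ell_{2i},\qquad A_{ij}=\frac{A}{\ell_{2i-1}\ell_{2j-1}}\quad(i<j).$$

*Then there are numbers $\gamma>0$ and $c_{ij}>0$ with*

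$$A+\gamma B=q_0\sum_{i<j}c_{ij}A_{ij}. \tag{3}$$

*Proof.* Both $A$ and $B$ vanish at all $2r$ vertices. On the open arc cut off by the first side, $A<0<B$. We choose $\gamma>0$ such that $A+\gamma B$ vanishes at a point of this arc. It then has $2r+1$ zeros on the circle, so that $A+\gamma B=q_0h$ with a form $h$ of degree $r-2$.

The $\ell_k$ generate, in cyclic order, the extreme rays of the dual of the cone over the polygon. Hence any three are linearly independent, and the plane spanned by two nonadjacent ones strictly separates the two chains between them.

Let $v\ne0$ be a common zero of $\ell_{2i-1}$ and $\ell_{2j-1}$. Then $A_{ij}(v)\ne0$, while all other $A_{i'j'}$ vanish at $v$. Thus the $\binom r2$ forms $A_{ij}$ are linearly independent, and so are a basis of the forms of degree $r-2$. This gives (3) with real coefficients satisfying

$$c_{ij}\,q_0(v)A_{ij}(v)=\gamma B(v).$$

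The two sides in question are disjoint chords, so their lines do not meet in the closed disk. Hence $q_0(v)<0$. The number $A_{ij}(v)B(v)$ is the product of the values at $v$ of the other $2r-2$ forms. These make up two chains of odd length, one positive and one negative at $v$. Hence $A_{ij}(v)B(v)<0$, and $c_{ij}>0$. □

We also need the S-lemma (see Pólik & Terlaky [15]): if $g,q$ are quadratic forms, $g$ is positive somewhere, and $g\ge0$ implies $q\ge0$, then $q-\lambda g$ is a sum of squares for some $\lambda\ge0$.

**3.2 Theorem.** *Let $\ell=(\ell_1,\dots,\ell_k)$ be linear forms on a space of dimension at most three, such that the cone $K'=\{\ell\ge0\}$ has interior points. If the quadratic form $q$ is nonnegative on $K'$, then $q^\alpha$ lies in the support of $\mathcal C\langle\ell,-q\rangle$ for every integer $\alpha\ge\max(1,k/4)$.*

*Proof.* Let $T'=\mathcal C\langle\ell,-q\rangle$, with support $J'$. By the Lemma of Farkas, $T'$ contains all linear forms that are nonnegative on $K'$.

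If $q$ is positive semidefinite, then $q\in J'$. If $q$ has exactly one negative eigenvalue, then $\{q<0\}=O\cup-O$ with an open convex cone $O$. Separation gives nonzero linear forms $a,b$, nonnegative on $K'$, with $a<0$ on $O$ and $b<0$ on $-O$. Then $ab<0$ wherever $q<0$, and $ab>0$ in the interior of $K'$. By the S-lemma, $q\in T'$, hence again $q\in J'$.

In the remaining case, $q$ has two negative eigenvalues and one positive eigenvalue, and $q>0$ in the interior of $K'$. In suitable coordinates, $q=q_0$ and $K'$ is the cone over a polygon in the closed unit disk, with at least $3$ and at most $k$ vertices. Let $r=\lceil k/2\rceil$. We project the vertices from an interior point of the polygon onto the circle, and add further points of the circle if necessary. This gives an inscribed $2r$-gon containing the polygon. The forms defining its sides lie in $T'$, and Lemma 3.1 gives

$$A+\gamma B+\sum_{i<j}c_{ij}(-q)A_{ij}=0.$$

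All summands lie in $T'$, hence in $J'$. Since $c_{ij}>0$ and the $A_{ij}$ span the forms of degree $r-2$, the ideal $J'$ contains $qh$ for every form $h$ of degree at least $r-2$. As $2\alpha\ge r$, we may take $h=q^{\alpha-1}$. □

**3.3 Example.** We minimize $f=5(ab+bc+ca)-2(a^2+b^2+c^2)$ subject to

$$a,b,c\ge0,\qquad 2b+2c\ge a,\quad 2c+2a\ge b,\quad 2a+2b\ge c.$$

The feasible set is the cone over a regular hexagon inscribed in the conic $f=0$. With $B=(2b+2c-a)(2c+2a-b)(2a+2b-c)$, identity (3) becomes $27abc+B=2(a+b+c)f$. It leads to the certificate

$$G^2+9(ab+bc+ca)\,G+(a+b+c)(27abc+B)=0,\qquad G=-f.$$

By Theorem 5.4 below, with $m=6$ and $\delta=\pi/6$, there is no certificate with exponent 1.

## 4 Upper bounds for the exponent

The **critical cone** at $\hat x\in S$ is

$$K=\{d\mid f'(\hat x)d\le0,\ \ F'(\hat x)d=0,\ \ C_i'(\hat x)d\ge0\text{ whenever }C_i(\hat x)=0\}.$$

We write $W$ for its linear span. The **second order sufficient condition** (SOSC) holds at $\hat x$ if there are multipliers $y\ge0$ and $z$ with $y^TC(\hat x)=0$ such that the Lagrangian $L=f-\hat f-y^TC-z^TF$ satisfies

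$$L'(\hat x)=0,\qquad q(d):=\tfrac12d^TL''(\hat x)d>0\quad\text{for all }d\in K\setminus\{0\}.$$

No constraint qualification or strict complementarity is assumed.

Having fixed such multipliers, we define the **relaxation number** $\kappa(\hat x)$ as the least $k\ge0$ for which there are linear forms $\ell_1,\dots,\ell_k$ on $W$, nonnegative on $K$, with

$$0\ne d\in W,\quad \ell_1(d)\ge0,\ \dots,\ \ell_k(d)\ge0\quad\Rightarrow\quad q(d)>0. \tag{4}$$

Within $W$, the cone $K$ is defined by the active inequalities with $y_i=0$. Hence $\kappa(\hat x)$ is at most their number, and in particular $\kappa(\hat x)\le m$. If $\dim W\le2$, then $\kappa(\hat x)\le2$. For linear constraints, $q$ and $\kappa(\hat x)$ do not depend on the multipliers.

**4.1 Proposition.** *Suppose that (SOSC) holds at $\hat x\in S$, that $\dim W\le3$, and that some polynomial vanishes on $S\setminus\{\hat x\}$ but not at $\hat x$. Then $-G^\alpha\in T_{\hat x}$ for every integer $\alpha\ge\max(1,\kappa(\hat x)/4)$.*

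*Proof.* We may assume that $\hat x=0$, and write $U=T_{\hat x}$. By Lemma 2.2(i), $U$ contains all polynomials that are positive at $0$. Let $\mathfrak m$ be the ideal of polynomials vanishing at $0$, and

$$M:=\{g\mid c|x|^2\pm g\in U\text{ for some }c>0\}.$$

If $a\pm g\in U$ and $h$ is a polynomial with $|h(0)|<\delta$, then

$$\delta a+hg=\tfrac12(\delta+h)(a+g)+\tfrac12(\delta-h)(a-g)\in U.$$

It follows that $M$ is an ideal, and that

$$\varepsilon|x|^2+g\in U\quad\text{for all }g\in\mathfrak mM,\ \varepsilon>0. \tag{5}$$

Moreover $\mathfrak m^2\subseteq M$, since $|x|^2\pm x_ix_j$ is a sum of squares.

Let $g$ be a linear form on $\mathbb R^n$ that is nonnegative on $K$. By the Lemma of Farkas, $g$ is the linear part of a nonnegative combination of $G$, the $\pm F_j$ and the active $C_i$. So $g\in T+\mathfrak m^2$, and

$$g+c|x|^2\in U\quad\text{for all large }c. \tag{6}$$

In particular, the linear forms vanishing on $W$ lie in $M$.

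Take forms $\ell_1,\dots,\ell_k$ as in (4), with $k=\kappa(0)$. By minimality they are nonzero, hence positive at a relative interior point $w$ of $K$. Choose $\varepsilon>0$ such that $q_\varepsilon(d):=q(d)-\varepsilon|d|^2$ is nonnegative on $\{d\in W\mid\ell(d)\ge0\}$. With the orthogonal projection $\Pi$ onto $W$, we define

$$\varphi(x):=\Pi x+c|x|^2w,\qquad H:=-q_\varepsilon\circ\varphi.$$

By (6), we can choose $c$ so large that $\ell_j\circ\varphi\in U$ for all $j$.

The components of $x-\varphi(x)$ lie in $M$, and those of $x+\varphi(x)$ in $\mathfrak m$. Therefore $q_\varepsilon-q_\varepsilon\circ\varphi\in\mathfrak mM$. Also $L-q\in\mathfrak m^3\subseteq\mathfrak mM$. Now (5) gives

$$L+H=\varepsilon|x|^2+(L-q)+(q_\varepsilon-q_\varepsilon\circ\varphi)\in U.$$

Hence $H-G=(L+H)+y^TC+z^TF\in U$, and so $H\in U$. Thus composition with $\varphi$ maps the polynomial cone $\mathcal C\langle\ell,-q_\varepsilon\rangle$ on $W$ into $U$. Theorem 3.2 now shows that $-H^\alpha\in U$. Finally,

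$$-G^\alpha=-H^\alpha+(H-G)\sum_{i=0}^{\alpha-1}H^iG^{\alpha-1-i}\in U.\qquad\square$$

**4.2 Theorem. (Upper bound)** *Suppose that every global minimizer of* (1) *satisfies (SOSC) and has a critical cone of dimension at most three. Then, with $\kappa=\max_{\hat x\in S}\kappa(\hat x)\le m$,*

$$\hat\alpha\le\max(1,\lceil\kappa/4\rceil).$$

*Proof.* (SOSC) implies strict local minimality. Thus the semialgebraic set $S$ is discrete, hence finite. Apply Proposition 4.1 and Lemma 2.2(ii). □

In particular, under these assumptions the conjectured value $\hat\alpha=1$ is correct if $n\le2$, or if at most four active inequalities have a zero multiplier at each minimizer. For quadratic programs in three variables, (SOSC) can be dropped.

**4.3 Theorem. (Quadratic programs)** *If $\deg f\le2$, the constraints are linear, and the feasible set $P$ has dimension at most three, then $\hat\alpha\le\max(1,\lceil m/4\rceil)$.*

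*Proof.* By the Lemma of Farkas, $T$ contains all affine functions that are nonnegative on $P$. Hence $J$ contains all polynomials vanishing on the affine hull of $P$. After restricting to this hull and adding dummy variables if necessary, we may assume that $P\subseteq\mathbb R^3$ has interior points. Put $p=-G$.

If $p'(\hat x)=0$ for some $\hat x\in S$, then $p$ is a quadratic form in $x-\hat x$. It is nonnegative on the cone defined by the active constraints, and Theorem 3.2 applies. We therefore assume that $p'\ne0$ on $S$. By Lemma 2.2(ii), it suffices to show that $p\in T_{\hat x}$ for each $\hat x\in S$.

For each face of $P$ whose relative interior meets $S$, let $\Lambda$ be the set of stationary points of $p$ on the affine hull of that face. The $\Lambda$ are finitely many affine subspaces on which $p=0$, and $S$ is the union of the sets $\Lambda\cap P$. Fix $\hat x\in S$, say $\hat x=0$, and let $Z$ be the union of those $\Lambda\cap P$ with $0\in\Lambda$. Choose $u$ with $u(0)\ne0$ that vanishes on the other $\Lambda$. By Lemma 2.2(i),

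$$g(0)>0,\quad g\ge0\text{ on }Z\quad\Rightarrow\quad g\in T_{\hat x}. \tag{7}$$

Write $p=\ell+q$ with a linear form $\ell\ne0$ and a quadratic form $q$. Then $\ell\ge0$ on $P$. The face $E=P\cap\{\ell=0\}$ contains $Z$, generates the critical cone $K$, and has dimension at most two. Moreover, $q\ge0$ on $K$.

*Case 1: $Z=\{0\}$.* Then $u$ vanishes on $S\setminus\{0\}$, so $0$ is isolated in $S$ and $q>0$ on $K\setminus\{0\}$. Multipliers exist since the constraints are linear. Proposition 4.1 applies with $\kappa(0)\le2$ and $\alpha=1$.

*Case 2: $Z\ne\{0\}$ and $\dim E=1$.* Then $p$ vanishes on the line spanned by $E$. Let $w_1,w_2\ge0$ define the two facets containing $E$. Then $p=a_1w_1+a_2w_2$ with affine $a_1,a_2$. Each $\xi\in E$ is a minimizer, with $p'(\xi)=a_1(\xi)w_1+a_2(\xi)w_2$. Moving from $\xi$ into the two facets shows that $a_i(\xi)\ge0$. Also $a_i(0)>0$, since otherwise $\ell$ would vanish on a facet. By (7), $p\in T_{\hat x}$.

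*Case 3: $\dim E=2$.* If $K$ is pointed, let $w_1,w_2\ge0$ define the facets that meet $E$ in its two edges at $0$. Being copositive in two variables, $q$ agrees on $\{\ell=0\}$ with $\sigma+cw_1w_2$, where $c\ge0$ and $\sigma$ is a sum of squares of linear forms. If $K$ is a half plane or a plane, this holds with the last term omitted, and we put $c=0$. Hence

$$p=a\ell+\sigma+cw_1w_2,\qquad a\text{ affine},\quad a(0)=1.$$

Let $\xi\in Z$. Then $\ell$, $\sigma$, $\sigma'$ and $cw_1w_2$ vanish at $\xi$. If $c=0$, then $p'(\xi)=a(\xi)\ell$, so that $a(\xi)\ge0$. If $c>0$ and, say, $w_1(\xi)=0$, then $p'(\xi)=a(\xi)\ell+cw_2(\xi)w_1$. Moving into the facet $w_1=0$ again gives $a(\xi)\ge0$. By (7), $p\in T_{\hat x}$. □

## 5 Lower bounds for the exponent

Let $\mathcal L$ be a set of linear forms on $\mathbb R^3$. A **term** of degree $D$ is a form $s^2\ell_1\cdots\ell_j$ of degree $D$, with $s$ a form, $j\ge0$ and $\ell_i\in\mathcal L$, that does not vanish identically on the circle. A **relation** of degree $D$ for $\mathcal L$ is a nonempty finite family of such terms whose sum vanishes on the circle.

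We first extract a relation from a certificate. Restricting a sum of squares identity to a curve, and dividing by the equation of the curve, is a device used by Stengle [18].

**5.1 Lemma.** *Let the constraints be linear, and let $\hat x\in S$. Suppose that $\dim W=3$ and that $\frac12d^Tf''(\hat x)d=q_0(d)$ in suitable coordinates on $W$. Then the derivatives of the active inequalities, restricted to $W$, have a relation of degree at most $2\hat\alpha$.*

*Proof.* Let $\hat x=0$, and restrict (2), with $\alpha=\hat\alpha$, to $W$. There $F=0$. We obtain a vanishing sum of polynomials, each a square times a product of some of the $C_i$ and possibly $G$. The summand $G^\alpha$ is of this kind. We discard the summands that are zero.

Since the constraints are linear and $0$ is a minimizer, $f'(0)$ vanishes on $W$. So the lowest homogeneous part of $G$ is $-q_0$. That of an inactive $C_i$ is a positive constant, and the active $C_i$ are linear forms.

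Let $D_0\le2\alpha$ be the least order at $0$ of a summand. The lowest parts of the summands of order $D_0$ add up to zero. Each has the form $(-q_0)^j\tau$, where $\tau$ is a term of degree $D_0-2j$. Divide by the least power of $-q_0$ that occurs, and restrict to the circle. The terms with this least $j$ form a relation. □

Next we bound the degree of a relation by counting the zeros of a random linear combination of its terms. This is the Crofton approach of Edelman & Kostlan [7], but with Cauchy instead of Gaussian coefficients; signs of Cauchy projections were studied in another context by Li et al. [11]. The points in the lemma play the role of the hiding sets of Kaibel & Weltge [10].

**5.2 Lemma.** *Let $\omega_1,\dots,\omega_k$, $k\ge3$, be distinct points of the circle such that each form in $\mathcal L$ is negative at no more than one of them. Then every relation for $\mathcal L$ has degree $D\ge k/6$.*

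*Proof.* We number the points cyclically, with indices modulo $k$. Let $\lambda_i$ be a linear form that vanishes at $\omega_{i\pm1}$ and is negative at $\omega_i$. Then $\lambda_i(\omega_j)\ge0$ for $j\ne i$.

If $\ell\in\mathcal L$ is negative at $\omega_i$, we write $\ell=c\lambda_i+\ell'$ with $c>0$ and $\ell'(\omega_i)=0$. Then $\ell'(\omega_{i\pm1})\ge0$. All $\omega_j$ lie in the angle with apex $\omega_i$ whose legs pass through $\omega_{i\pm1}$, so $\ell'(\omega_j)\ge0$ for all $j$.

We insert these decompositions into the relation, expand, and discard zero summands. This gives a nonempty family of nonzero trigonometric polynomials $\tau$ of degree at most $D$, with sum zero. A member that is negative at $\omega_i$ must contain the factor $\lambda_i$. Hence

$$\tau(\omega_i)<0\quad\Rightarrow\quad\tau(\omega_{i-1})=\tau(\omega_{i+1})=0. \tag{8}$$

Let $R=\sum\eta_\tau\tau$ with independent standard Cauchy variables $\eta_\tau$. Almost surely, $R\ne0$, so that $R$ has at most $2D$ zeros. To the arc from $\omega_i$ to $\omega_{i+1}$ we assign the number of zeros in its interior plus half the number at its endpoints. It suffices to show that this count has expectation at least $1/3$.

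This is clear if all $\tau$ vanish at one of the endpoints. Otherwise, we write $R(\omega_i)=X^+-X^-$, where

$$X^\pm=\sum_{\pm\tau(\omega_i)>0}\eta_\tau\,|\tau(\omega_i)|,$$

and in the same way $R(\omega_{i+1})=Y^+-Y^-$. A positive combination of independent standard Cauchy variables is a Cauchy variable whose scale is the sum of the coefficients. Since $\sum\tau=0$, the variables $X^+$ and $X^-$ have the same continuous distribution function $\Phi_1$. Likewise, $Y^+$ and $Y^-$ have the same continuous distribution function $\Phi_2$.

By (8), the $\eta_\tau$ occurring in $X^-$ occur in none of the other three sums, and the same holds for $Y^-$. Thus $X^-$, $Y^-$ and the pair $(X^+,Y^+)$ are independent. The variables $V_1=\Phi_1(X^+)$ and $V_2=\Phi_2(Y^+)$ are uniform on $[0,1]$. Conditioning on $(X^+,Y^+)$ gives

$$\Pr\big(R(\omega_i)R(\omega_{i+1})<0\big)=\mathbb E\big[V_1(1-V_2)+V_2(1-V_1)\big]=1-2\,\mathbb E[V_1V_2]\ge\tfrac13,$$

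since $\mathbb E[V_1V_2]\le1/3$ by the Cauchy-Schwarz inequality. A change of sign forces a zero in the open arc. □

The points are found by the greedy construction known for nested polygons from Aggarwal et al. [1].

**5.3 Theorem. (Lower bound)** *Let the constraints be linear. If $\hat x\in S$ satisfies (SOSC) and has a critical cone of dimension at most three, then $\hat\alpha\ge(\kappa(\hat x)-1)/12$. If this holds at all global minimizers, then*

$$\frac{\kappa-1}{12}\le\hat\alpha\le\max\Big(1,\Big\lceil\frac\kappa4\Big\rceil\Big).$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound we may assume that $\kappa(\hat x)>13$.

Suppose that $q$ has at most one negative eigenvalue on $W$, and choose coordinates in which $q$ is diagonal. In each closed orthant, $\{q\le0\}$ is a pointed closed convex cone that meets $K$ only in $0$. So some linear form is nonnegative on $K$ and negative at all nonzero points of that cone. This gives $\kappa(\hat x)\le8$, a contradiction.

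Hence we may assume that $q=q_0$ on $W$, and that $K$ is the cone over a polygon in the open unit disk. We call the subset of the circle where $\ell<0$ a *cut*, whenever $\ell$ is a linear form nonnegative on $K$. The nonempty cuts are proper open arcs, and they cover the circle. If $N$ cuts cover the circle, the corresponding forms define a convex cone that contains $K$ and no point of the circle. By connectedness, (4) holds for these forms, so that $N\ge\kappa(\hat x)$.

Put $\theta_1=0$, and let $\theta_{j+1}$ be the supremum of all $\theta\ge\theta_j$ such that $\omega([\theta_j,\theta])$ lies in a single cut. The increments are finite and, by compactness, bounded away from zero. Since cuts are open, no cut contains $\omega([\theta_j,\theta_{j+1}])$. For the same reason, induction on $j$ shows that $j$ cuts suffice to cover $\omega([0,\theta])$ whenever $0\le\theta<\theta_{j+1}$.

Let $N$ be the first index with $\theta_{N+1}>2\pi$. Then $N\ge\kappa(\hat x)$. The points $\omega(\theta_1),\dots,\omega(\theta_{N-1})$ are distinct. Since $\theta_N\le2\pi$, each closed arc between cyclically consecutive ones contains some $\omega([\theta_j,\theta_{j+1}])$. So no cut contains two of these points. Lemmas 5.1 and 5.2 give $2\hat\alpha\ge(N-1)/6$. □

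For regular polygons, a direct computation removes the loss in the constant.

**5.4 Theorem. (Sharpness)** *Let $m\ge3$ and $\pi/m\le\delta<\pi/2$. The exponent of the quadratic program*

$$\begin{array}{ll}\min & x_0^2-x_1^2-x_2^2\\ \text{s.t.} & x_1\cos\frac{2\pi j}m+x_2\sin\frac{2\pi j}m\le x_0\cos\delta\qquad(j=1,\dots,m)\end{array} \tag{9}$$

*satisfies $\hat\alpha\ge\pi/(4\delta)$. If $\delta<\pi/(m-1)$, then $\hat\alpha=\lceil m/4\rceil$. If $\delta>\pi/m$, the origin is the only global minimizer, and it satisfies (SOSC) and the Mangasarian-Fromovitz constraint qualification.*

*Proof.* The feasible set is the cone over a regular $m$-gon with circumradius $\cos\delta/\cos(\pi/m)\le1$. So the origin is a minimizer, and its critical cone is the feasible set. If $\delta>\pi/m$, the circumradius is less than 1, which gives uniqueness and (SOSC) with $y=0$. The direction $(1,0,0)$ satisfies all constraints strictly.

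On the circle, each constraint has the form

$$g_\psi(\theta):=\cos\delta-\cos(\theta-\psi)=2\sin\frac{\theta-\psi+\delta}2\,\sin\frac{\theta-\psi-\delta}2 .$$

By the Fejér-Riesz theorem, the square of a nonzero trigonometric polynomial of degree at most $j$ is a positive constant times a product of $2j$ factors $a-b\cos(\theta-\psi)$ with $a\ge b\ge0$, $a>0$. Each such factor is a positive combination of $g_\psi$ and $g_{\psi+\pi}$. Hence every term of degree $D$ is a positive combination of products

$$g_{\psi_1}\cdots g_{\psi_D}=2^Dh(\theta+\delta)h(\theta-\delta),\qquad h(\theta):=\prod_{j=1}^D\sin\frac{\theta-\psi_j}2=\sum_\nu h_\nu e^{i\nu\theta},$$

where $\nu=-D/2,-D/2+1,\dots,D/2$. Since $h_{-\nu}=\overline{h_\nu}$, the mean of such a product over the circle is

$$2^D\sum_\nu|h_\nu|^2\cos(2\nu\delta).$$

If $D\delta<\pi/2$, this is positive, and there is no relation of degree $D$. Lemma 5.1 therefore gives $2\hat\alpha\delta\ge\pi/2$.

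If $\delta<\pi/(m-1)$, it follows that $4\hat\alpha>m-1$, hence $\hat\alpha\ge\lceil m/4\rceil$. Theorem 4.3 gives equality. □

## 6 Conclusions

The exponent in the global Karush-John conditions need not be small when the local theory is well behaved. The problems (9) have three variables, a quadratic objective and linear constraints, yet for $\pi/m<\delta<\pi/(m-1)$ their unique minimizer has no certificate of degree less than $m/2$. Under the assumptions of Theorem 5.3, the exponent has a geometric meaning. A relaxation of each critical cone by $4\alpha$ inequalities as in (4) yields a certificate with exponent $\alpha$. Conversely, such a certificate yields relaxations by at most $12\alpha+1$ inequalities.

Our upper bounds are restricted to critical cones of dimension at most three. The lower bound $\lceil m/4\rceil$ persists for every $n>3$, as one sees by adding squares of new variables to the objective of (9). We do not know whether it remains the worst case for quadratic programs in higher dimensions. Nor do we know the best constant in Theorem 5.3.

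For objectives of higher degree, removing (SOSC) is likely to be hard even without constraints. If a nonnegative ternary form $f$ of degree $d$ has exponent $\alpha$, the lowest part of (2) gives a nonzero sum of squares $\sigma$ of degree at most $(\alpha-1)d$ such that $\sigma f$ is a sum of squares. A bound on $\alpha$ independent of $d$ would thus give denominators of linear degree in Hilbert's 17th problem for ternary forms, for which the bounds in [3] are quadratic.

## References

[1] A. Aggarwal, H. Booth, J. O'Rourke, S. Suri and C.K. Yap, Finding minimal convex nested polygons, Inform. and Comput. 83 (1989), 98–110.

[2] G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the hypercube, Math. Z. 284 (2016), 41–54.

[3] G. Blekherman, R. Sinn, G.G. Smith and M. Velasco, Nonnegativity certificates on real algebraic surfaces, Manuscript (2024).

[4] G. Blekherman, G.G. Smith and M. Velasco, Sharp degree bounds for sum-of-squares certificates on projective curves, J. Math. Pures Appl. 129 (2019), 61–86.

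[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin 1998.

[6] C.N. Delzell, A constructive, continuous solution to Hilbert's 17th problem, and other results in semi-algebraic geometry, Ph.D. thesis, Stanford University, 1980.

[7] A. Edelman and E. Kostlan, How many zeros of a random polynomial are real?, Bull. Amer. Math. Soc. 32 (1995), 1–37.

[8] D. Grigoriev and N. Vorobjov, Complexity of Null- and Positivstellensatz proofs, Ann. Pure Appl. Logic 113 (2002), 153–160.

[9] L. Huang, Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy, arXiv:2612.20930 (2026).

[10] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, Math. Program. 154 (2015), 407–425.

[11] P. Li, G. Samorodnitsky and J. Hopcroft, Sign Cauchy projections and chi-square kernel, in: Advances in Neural Information Processing Systems 26, 2013.

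[12] H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020); arXiv:1404.2338.

[13] M. Marshall, Representations of non-negative polynomials having finitely many zeros, Ann. Fac. Sci. Toulouse Math. 15 (2006), 599–609.

[14] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014), 97–121.

[15] I. Pólik and T. Terlaky, A survey of the S-lemma, SIAM Review 49 (2007), 371–418.

[16] C. Scheiderer, Sums of squares on real algebraic curves, Math. Z. 245 (2003), 725–760.

[17] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006), 1035–1055.

[18] G. Stengle, Integral solution of Hilbert's seventeenth problem, Math. Ann. 246 (1979), 33–39.

[19] M. Tawarmalani, New finite relaxation hierarchies for concavo-convex, disjoint bilinear programs, and facial disjunctions, arXiv:2405.11068 (2024).

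[20] E.L. Wachspress, A Rational Finite Element Basis, Academic Press, New York 1975.
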